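# Size-independent complexity bounds for sparse systems of nonlinear equations under a Polyak–Łojasiewicz condition

Claude

*Autonomous unpublished manuscript*

**Abstract** For $n$ nonlinear equations with initial residuals of order one, the known complexity bounds for Gauss–Newton methods under a Polyak–Łojasiewicz condition grow like $\sqrt n$. We determine when sparsity removes this growth. We assume a sparsity graph of bounded degree, a bounded Jacobian and a Polyak–Łojasiewicz inequality, all with constants independent of $n$. The Jacobian may be singular and the solutions need not be isolated.

If the Jacobian is also uniformly Lipschitz and the graph has subexponential growth, as in banded and grid problems, a line search Levenberg–Marquardt method reaches $\|F\|_\infty\le\epsilon$ after $O(1+\|F(x_0)\|_\infty)+\log_2\log_2(1/\epsilon)$ linear solves, uniformly in $n$. The growth condition is necessary: on every other family of graphs, no deterministic algorithm halves the largest residual with a bounded number of evaluations.

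On all graphs of bounded degree, and without a Lipschitz Jacobian, a trust-region method with one radius per variable reduces the Euclidean residual by a factor $\epsilon$ in $O(\log(1/\epsilon))$ evaluations. It needs the problem constants and a combinatorial subproblem, which takes linear time in the banded case. By contrast, the nonmonotone adaptive trust-region algorithm of Amini, Shiker and Kimiaei, with exact subproblem solutions, can need order $\sqrt n$ iterations on tridiagonal systems.

**Keywords** Nonlinear equations · Trust-region · Adaptive radius · Line search · Sparsity · Evaluation complexity

**Mathematics Subject Classification** 65H10 · 90C30 · 90C60

## 1 Introduction

We study the cost of solving a large sparse system

$$F(x)=0,\qquad x\in\mathbf R^n, \tag{1}$$

where $F:\mathbf R^n\to\mathbf R^n$ is continuously differentiable with Jacobian $J$. Most globally convergent methods work with the merit function

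$$f(x):=\tfrac12\|F(x)\|^2,\qquad g(x):=\nabla f(x)=J(x)^TF(x), \tag{2}$$

where $\|\cdot\|$ is the Euclidean norm. Write $F_k,J_k,g_k$ for the values at an iterate $x_k$, and $F_i(x)$ for the $i$th component of $F(x)$. A trust-region method obtains a trial step $d_k$ from

$$\min\ \tfrac12\|F_k+J_kd\|^2\quad\text{s.t.}\quad\|d\|\le\Delta_k, \tag{3}$$

and judges it by the ratio $r_k$ of the actual to the predicted decrease of $f$.

Two devices are used to reduce the number of subproblems. One is to backtrack along a rejected step (Nocedal and Yuan 1998). The other is to tie the radius to the residual (Zhang and Wang 2003; Fan and Pan 2010). Amini et al. (2016) combined both with the memory of Grippo et al. (1986) in an algorithm called LSTR. It uses $W_k:=\max_{0\le j\le\min\{k,N\}}\|F_{k-j}\|$ and starts from $\Delta_0=W_0$. If $r_k\ge\nu_1$, it takes the full step. Otherwise it backtracks from $\alpha_k=1$ until

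$$f(x_k+\alpha_kd_k)\le\tfrac12W_k^2+\gamma\alpha_kg_k^Td_k, \tag{4}$$

and moves to $x_k+\alpha_kd_k$. The radius is updated by

$$\Delta_{k+1}:=\begin{cases}\eta_1\alpha_k\Delta_k&\text{if }r_k<\nu_1,\\ W_{k+1}&\text{if }\nu_1\le r_k<\nu_2,\\ \eta_2W_{k+1}&\text{if }r_k\ge\nu_2.\end{cases} \tag{5}$$

Their main regularity assumption is the Polyak–Łojasiewicz inequality

$$\|J(x)^TF(x)\|\ge\mu\|F(x)\|, \tag{6}$$

which does not imply that $J$ is invertible.

The radius (5) scales correctly when a system is replaced by many copies of itself. So does the stopping test $\|F_k\|\le10^{-5}\sqrt n$ used in their experiments. On their test problems, most with about 500 unknowns and many of them banded, LSTR never needs more than 27 iterations. This suggests a question: under (6), can a sparse system be solved with a number of subproblems that does not depend on its size?

Complexity theory has so far given a bound that does depend on the size. For an $L$-Lipschitz Jacobian, regularized Gauss–Newton methods need

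$$O\big(1+L\|F_0\|/\mu^2+\log\log(1/\epsilon)\big) \tag{7}$$

iterations. Nesterov (2007) proved this for nondegenerate Jacobians. Yudin and Gasnikov (2026) proved it under (6), and showed that the term $L\|F_0\|/\mu^2$ is optimal for Gauss–Newton-type methods on general systems. The available results leave three gaps.

- When the initial residuals are of order one, (7) is of order $\sqrt n$.
- The classical mesh-independence principle (Allgower et al. 1986; Weiser et al. 2005) concerns Newton's method near a regular solution.
- Decay estimates for sparse problems require invertibility or a comparable regularity condition (Demko et al. 1984; Shin and Sun 2019; Shin et al. 2022). For uniformly nonsingular band matrices they bound $\|J^{-1}\|_\infty$, and a size-independent bound for damped Newton follows easily. Under (6) there is no inverse to estimate.

We answer the question for sparsity graphs of bounded degree, assuming (6) and a bounded Jacobian with constants independent of $n$.

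For graphs of subexponential growth and Lipschitz Jacobians, Theorem 1 gives a method with one linear solve per iteration whose global iteration count and quadratic rate in the maximum norm do not depend on $n$. Theorem 4 shows that no deterministic method has such a bound on any other family of graphs. Theorem 2 shows that, if only evaluations of $F$ are counted, the term $L\|F_0\|/\mu^2$ in (7) can be replaced by a logarithm on every graph of bounded degree. Theorem 3 shows that LSTR itself can need order $\sqrt n$ iterations, so the dependence on $n$ is a property of the method and not only of its analysis.

Section 2 describes the two algorithms, and Sect. 3 proves the upper bounds. Section 4 contains the worst-case examples. Section 5 discusses the scope of the results.

## 2 Motivation and algorithmic structure

Let $\Gamma$ be an undirected graph on $\{1,\dots,n\}$ with distance $\operatorname{dist}$, and put $\mathcal N_i:=\{j:\operatorname{dist}(i,j)\le1\}$. We say that $F$ has *pattern* $\Gamma$ if $F_i(x)$ depends only on the $x_j$ with $j\in\mathcal N_i$.

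Fix a family $\mathcal G$ of such graphs, of arbitrary sizes. Let $V(r)$ be the largest number of vertices in a ball of radius $r$ in a member of $\mathcal G$. We always assume $D:=V(1)<\infty$. The family has *subexponential growth* if $V(r)^{1/r}\to1$. For bandwidth $b$ we have $V(r)=2br+1$, and for grids of fixed dimension $V$ grows polynomially.

For an index set $B$, the vector $v1_B$ agrees with $v$ on $B$ and vanishes elsewhere, and $\|v\|_B:=\|v1_B\|$.

A Euclidean acceptance test can approve a step that solves most equations and makes one of them much worse. Such unbalanced nonlinearities are a known cause of stagnation (Cai and Keyes 2002). Our first algorithm therefore tests every equation separately:

$$F_i(x_k+\alpha d_k)^2\le(F_k+\alpha J_kd_k)_i^2+\frac{\alpha\lambda_k}{4D}\|d_k\|_{\mathcal N_i}^2,\qquad i=1,\dots,n. \tag{8}$$

This is a componentwise form of the majorization test of Marumo et al. (2023). The regularization parameter is proportional to the residual, as in Fan and Yuan (2005), but the residual is measured in the maximum norm. As in LSTR, no subproblem is solved twice, and the steplength controls the next subproblem.

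> **Algorithm 1** (line search with a componentwise test)
>
> **Input:** $x_0$, the pattern $\Gamma$, the bound $D$, $\sigma_0>0$ and $\epsilon\ge0$.
>
> For $k=0,1,\dots$, while $\|F_k\|_\infty>\epsilon$:
> 1. set $\lambda_k:=\sigma_k\|F_k\|_\infty$;
> 2. solve $(J_k^TJ_k+\lambda_kI)d_k=-g_k$;
> 3. let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ satisfying (8);
> 4. set $x_{k+1}:=x_k+\alpha_kd_k$ and $\sigma_{k+1}:=\sigma_k/\alpha_k$.

Our second algorithm replaces the maximum over past residuals in (5) by a maximum over neighbouring residuals:

$$p_j(x):=\max\Big\{\frac{\|F(x)\|}{\sqrt n},\ \max_i\,(2D)^{-\operatorname{dist}(i,j)}|F_i(x)|\Big\}. \tag{9}$$

It uses $\mu$ and a bound $M$ on $\|J\|$. With $\kappa:=M/\mu$, $\delta:=1/(12\kappa)$ and $\eta:=\exp(8D^3\kappa^2)$, define

$$\mathcal S:=\{0\}\cup\{\pm\delta(1+\delta)^\ell:\ \ell=0,1,\dots,\ \ \delta(1+\delta)^\ell\le\eta\}. \tag{10}$$

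The variable $x_j$ thus has the radius $\eta p_j/\mu$, and its trust interval carries a geometric grid.

Following Curtis et al. (1974), assign to each variable a group $c(j)\in\{1,\dots,\chi\}$ so that the indices in each $\mathcal N_i$ lie in different groups. A greedy assignment gives $\chi\le D^2$. For bandwidth $b$ one can take $\chi=2b+1$.

> **Algorithm 2** (trust region with one radius per variable)
>
> **Input:** $x_0$, the pattern $\Gamma$, the bounds $D,M,\mu$, and $\epsilon>0$.
>
> For $k=0,1,\dots$, while $\|F_k\|>\epsilon$:
> 1. compute $p:=p(x_k)$;
> 2. for each $s\in\mathcal S^\chi$, evaluate $F(x_k+d)$ with $d_j=p_js_{c(j)}/\mu$;
> 3. let $d_k$ minimize $\|F(x_k+d)\|$ subject to $d_j\in(p_j/\mu)\mathcal S$ for all $j$;
> 4. set $x_{k+1}:=x_k+d_k$.

Line 2 tabulates every component of $F$ on the whole product grid, so Line 3 needs no further evaluation. Repeatedly solving a problem on a shrinking grid is in the spirit of Hochbaum and Shanthikumar (1990), who treat separable convex problems.

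## 3 Convergence theory

We assume $F_0\ne0$ and put $\mathcal L:=\{x:\|F(x)\|\le\|F_0\|\}$. The following conditions are used.

**(A1)** $F$ is continuously differentiable, has a pattern in $\mathcal G$, and $\|J(x)\|\le M$ on $\mathbf R^n$.

**(A2)** Inequality (6) holds on $\mathcal L$, with $\mu>0$.

**(A3)** $\|J(x)-J(y)\|\le L\|x-y\|$ on $\mathbf R^n$.

Conditions (A1) and (A2) are in force throughout this section. They give $\kappa\ge1$.

For an index set $B$, let $B^{+r}$ consist of the vertices within distance $r$ of $B$. Let $B^{-r}$ consist of the vertices whose ball of radius $r$ lies in $B$, and put $\partial_rB:=B^{+r}\setminus B^{-r}$. Then $(\partial_rB)^{+1}\subseteq\partial_{r+1}B$. By (A1),

$$\|F(x)-F(y)\|_B\le M\|x-y\|_{B^{+1}},\qquad \|Jv\|_B,\ \|J^Tv\|_B\le M\|v\|_{B^{+1}}. \tag{11}$$

A weight $w\in[0,\infty)^n$ is *$a$-slow* if $w_i\le e^aw_j$ for all adjacent $i,j$. Put $\langle u,v\rangle_w:=\sum_iw_iu_iv_i$, with norm $\|\cdot\|_w$. Such weights are the standard tool for linear decay estimates (Combes and Thomas 1973). We use them through their level sets $B_t:=\{i:w_i>t\}$.

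**Remark 1** Integrating over $t>0$ one coordinate at a time gives $\int\|v\|_{B_t}^2\,dt=\|v\|_w^2$ and

$$\int\|v\|^2_{B_t^{+r}}\,dt\le e^{ar}\|v\|_w^2,\qquad \int\|v\|^2_{B_t^{-r}}\,dt\ge e^{-ar}\|v\|_w^2,\qquad \int\|v\|^2_{\partial_rB_t}\,dt\le3ar\|v\|_w^2, \tag{12}$$

where the last inequality requires $ar\le1$.

**Remark 2** The weights $w^j_i:=e^{-a\operatorname{dist}(i,j)}$ are $a$-slow. With $K(a)^2:=(1-e^{-a})\sum_{r\ge0}e^{-ar}V(r)$, they satisfy

$$\|v\|_\infty\le\max_j\|v\|_{w^j}\le K(a)\|v\|_\infty. \tag{13}$$

If $\mathcal G$ has subexponential growth, then $K(a)<\infty$ for every $a>0$. The upper bounds use the growth condition only in this way.

The first lemma is standard; see Karimi et al. (2016).

**Lemma 1** *For $x\in\mathcal L$, the equation $y'=-g(y)$, $y(0)=x$, has a solution on $[0,\infty)$ with $\|F(y(t))\|\le e^{-\mu^2t}\|F(x)\|$ and length at most $\|F(x)\|/\mu$. In particular, there is a root within distance $\|F(x)\|/\mu$ of $x$.*

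*Proof* A solution exists by Peano's theorem. It stays in $\mathcal L$, where $g$ is bounded, and so it extends to $[0,\infty)$. While $F(y)\neq0$,

$$-\frac{d}{dt}\|F(y)\|=\frac{\|g(y)\|^2}{\|F(y)\|}\ge\mu\|g(y)\|\ge\mu^2\|F(y)\|.$$

Both estimates follow, and the curve converges to a root. □

**Lemma 2** *Let $R:=4\lceil4\kappa^2\rceil\le20\kappa^2$. Suppose that $y\in\mathcal L$ and that $F(y)$ vanishes outside $B^{+1}$. Then there is a root $y+\sum_{j\ge0}v_j$ such that $v_j$ vanishes outside $B^{+(j+1)R}$ and $\|v_j\|\le2^{-j}\|F(y)\|/\mu$.*

*Proof* Suppose that $F(y)$ vanishes outside a set $Z$. By Lemma 1, there is a root $y+e$ with $\|e\|\le\|F(y)\|/\mu$. The $R/4$ shells

$$\{i:\ s-1\le\operatorname{dist}(i,Z)\le s+2\},\qquad s=1,5,\dots,R-3,$$

are disjoint. On one of them, $e$ has norm at most $\|e\|/(2\kappa)$. For this $s$, put $y':=y+e1_{Z^{+s}}$.

If $\operatorname{dist}(i,Z)\le s-1$, then $F_i(y')=F_i(y+e)=0$. If $\operatorname{dist}(i,Z)\ge s+2$, then $F_i(y')=F_i(y)=0$. For the remaining indices $F_i(y)=0$, so (11) gives

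$$\|F(y')\|\le M\|e\|/(2\kappa)\le\tfrac12\|F(y)\|.$$

Both $y'-y$ and $F(y')$ vanish outside $Z^{+(R-2)}$, and $y'\in\mathcal L$. Start with $Z=B^{+1}$ and repeat this construction. □

The next lemma shows that (6) holds in every slowly weighted norm, although it is assumed only in the Euclidean norm.

**Lemma 3** *Let $w$ be $a$-slow with $a\le a_0:=10^{-3}\kappa^{-4}$. Let $x\in\mathcal L$, and let $\bar x$ be a root nearest to $x$ in the Euclidean norm. Then*

$$\|x-\bar x\|_w\le\frac6\mu\|F(x)\|_w\qquad\text{and}\qquad\|g(x)\|_w^2\ge\frac{\mu^2}{2}\|F(x)\|_w^2. \tag{14}$$

*Proof* Put $u:=x-\bar x$. For a set $B$, define $y:=\bar x+u1_B$ and $\varepsilon_B:=\|F(y)\|/\mu$. The vector $F(y)$ equals $F(x)$ on $B^{-1}$ and vanishes outside $B^{+1}$. Comparing it with $F(\bar x)=0$ on $\partial_1B$, we get

$$\|F(y)\|^2\le\|F(x)\|^2_{B^{-1}}+M^2\|u\|^2_{\partial_2B}. \tag{15}$$

We claim that

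$$\|u\|_B^2\le4\varepsilon_B^2+2\varepsilon_B\sum_{j\ge0}2^{-j}\|u\|_{B^{+(j+1)R}}, \tag{16}$$

$$\mu^2\|F(x)\|_{B^{-1}}^2\le\|g(x)\|_B^2+M^4\|u\|^2_{\partial_4B}. \tag{17}$$

*Case 1:* $y\in\mathcal L$. Let $y+v$ be the root from Lemma 2, so that $\|v\|\le2\varepsilon_B$. Since $\bar x$ is a nearest root,

$$\|u\|^2\le\|x-y-v\|^2=\|u1_{B^c}-v\|^2.$$

Hence $\|u\|_B^2\le\|v\|^2+2|v^T(u1_{B^c})|$, and Lemma 2 gives (16).

Next, $g(y)$ equals $g(x)$ on $B^{-2}$ and vanishes outside $B^{+2}$. By (11),

$$\|g(y)\|_{\partial_2B}\le M\|F(y)\|_{\partial_3B}\le M^2\|u\|_{\partial_4B}.$$

Applying (6) at $y$ gives (17).

*Case 2:* $y\notin\mathcal L$. Then $\|F(x)\|\le\|F(y)\|$. Lemma 1 gives $\|u\|\le\varepsilon_B$, which implies (16). By (15), $\|F(x)\|_{(B^{-1})^c}\le M\|u\|_{\partial_2B}$. Since $(B^c)^{+1}=(B^{-1})^c$, it follows that $\|g(x)\|_{B^c}\le M^2\|u\|_{\partial_2B}$. Applying (6) at $x$ gives (17).

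Now take $B=B_t$ and integrate over $t$. Put $U:=\|u\|_w$ and $E^2:=\int\varepsilon_{B_t}^2\,dt$. Since $aR\le0.02$, inequality (16), the Cauchy–Schwarz inequality and (12) give

$$U^2\le4E^2+2EU\sum_{j\ge0}2^{-j}e^{(j+1)/100}\le4E^2+4.1\,EU.$$

Thus $U\le5E$. By (15) and (12), $\mu^2E^2\le\|F(x)\|_w^2+6aM^2U^2$. Therefore $U^2\le25\|F(x)\|_w^2/\mu^2+0.15\,U^2$, which proves the first inequality in (14).

Finally, (17), (12) and the bound on $U$ give

$$\|g(x)\|_w^2\ge\mu^2\big(e^{-a}-432\,a\kappa^4\big)\|F(x)\|_w^2\ge\tfrac12\mu^2\|F(x)\|_w^2.\qquad\square$$

In particular, (13) and (14) give

$$\|x-\bar x\|_\infty\le C_0\|F(x)\|_\infty,\qquad C_0:=6K(a_0)/\mu. \tag{18}$$

In Lemmas 4–6 we fix $x\in\mathcal L$ and $\lambda>0$, and omit the iteration index. We write

$$d:=-(J^TJ+\lambda I)^{-1}g,\qquad \hat F:=F+Jd,\qquad \rho:=\|F\|_\infty.$$

Note that $J^T\hat F=-\lambda d$.

**Lemma 4** *Let $w$ be $a$-slow, where $a\le a_0$ and $72a^2\kappa^2(1+2M^2/\lambda)\le1$. Then*

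$$\|\hat F\|_w^2+\frac\lambda2\|d\|_w^2\le(1-\tau)\|F\|_w^2,\qquad\tau:=\frac{\mu^2}{4(2M^2+\lambda)}. \tag{19}$$

*Proof* Let $p,q$ be vectors, let $B$ be an index set, and put $Z:=\partial_1B$. Then

$$\sum_{i,j}\big(1_B(i)-1_B(j)\big)p_iJ_{ij}q_j=(p1_{Z\cap B})^TJ(q1_{Z\setminus B})-(p1_{Z\setminus B})^TJ(q1_{Z\cap B}).$$

The right side is at most $M\|p\|_Z\|q\|_Z$ in absolute value. Integrating over $B=B_t$ gives

$$|\langle p,Jq\rangle_w-\langle J^Tp,q\rangle_w|\le3aM\|p\|_w\|q\|_w.$$

Expanding $F=\hat F-Jd$, we obtain

$$\begin{aligned}\|F\|_w^2&\ge\|\hat F\|_w^2+\|Jd\|_w^2+2\lambda\|d\|_w^2-6aM\|\hat F\|_w\|d\|_w\\&\ge(1-\tau)\|\hat F\|_w^2+\|Jd\|_w^2+\tfrac32\lambda\|d\|_w^2,\end{aligned}$$

because $18a^2M^2/\lambda\le\tau$.

By (11) and (12), $\|J^Tv\|_w\le\sqrt2M\|v\|_w$. Since $-g=J^TJd+\lambda d$, Lemma 3 yields

$$\tfrac12\mu^2\|F\|_w^2\le\|g\|_w^2\le(2M^2+\lambda)\big(\|Jd\|_w^2+\lambda\|d\|_w^2\big).$$

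Together these estimates give $(1-\tau)\|\hat F\|_w^2+\frac\lambda2\|d\|_w^2\le(1-2\tau)\|F\|_w^2$. Now (19) follows from $1-2\tau\le(1-\tau)^2$. □

**Lemma 5** *Suppose that (A3) holds and $0<\alpha\le1$. The test (8) is satisfied if*

$$4DL\alpha\|F+\alpha Jd\|_\infty+D^2L^2\alpha^3\|d\|_\infty^2\le\lambda. \tag{20}$$

*If (8) is satisfied and $w$ is $a$-slow with $e^a\le2$, then*

$$\|F(x+\alpha d)\|_w^2\le(1-\alpha)\|F\|_w^2+\alpha\Big(\|\hat F\|_w^2+\frac\lambda2\|d\|_w^2\Big). \tag{21}$$

*Consequently, Algorithm 1 is well defined and its iterates stay in $\mathcal L$.*

*Proof* Put $q:=F(x+\alpha d)-F-\alpha Jd$. The pattern and (A3) give

$$|q_i|\le\tfrac L2\alpha^2\|d\|_{\mathcal N_i}^2\le\tfrac L2\alpha^2D\|d\|_\infty^2.$$

Hence

$$F_i(x+\alpha d)^2-(F+\alpha Jd)_i^2\le\alpha^2\|d\|_{\mathcal N_i}^2\Big(L\|F+\alpha Jd\|_\infty+\tfrac14L^2D\alpha^2\|d\|_\infty^2\Big).$$

This proves the first assertion, and (20) holds for all small $\alpha$.

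For (21), multiply (8) by $w_i$ and sum. Then use $F+\alpha Jd=(1-\alpha)F+\alpha\hat F$, convexity, and $\sum_iw_i\|d\|^2_{\mathcal N_i}\le2D\|d\|_w^2$.

Finally, $d$ minimizes $\|F+Jd\|^2+\lambda\|d\|^2$. So (21) with $w\equiv1$ shows that $\|F\|$ does not increase. □

For a fixed weight, Lemma 4 does not cover $\lambda\to0$. That range is handled by a maximum-norm counterpart of the local theory of Yamashita and Fukushima (2001) and Fan and Yuan (2005).

**Lemma 6** *Suppose that (A3) holds and that $\mathcal G$ has subexponential growth. There are $C_*\ge1/\sigma_0$ and $0<\lambda_*\le1/(2C_*)$, depending only on $\mathcal G,M,\mu,L,\sigma_0$, with the following property. If $\sigma_0\rho\le\lambda\le\lambda_*$, then $\alpha=1$ satisfies (8), and*

$$\|d\|_\infty\le C_*\rho,\qquad\|F(x+d)\|_\infty\le C_*\lambda\rho.$$

*Proof* Here $O(\cdot)$ refers to the maximum norm and its induced matrix norm. The implied constants depend only on the listed data.

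Let $\bar x$ be a nearest root, $u:=x-\bar x$ and $A:=J(\bar x)$. By (18), (A3) and the pattern,

$$u=O(\rho),\qquad J-A=O(\rho),\qquad (J-A)^T=O(\rho),\qquad F-Au=O(\rho^2).$$

We first bound the pseudoinverse $A^+$. Let $v$ be a unit right singular vector of $A$ with singular value $\varsigma>0$. For small $t>0$, Lemma 1 gives a root $\bar x+th_t$ with $\|h_t-v\|\le\varsigma/\mu+o(1)$. Every limit point of $h_t$ as $t\to0$ lies in $\ker A$, which is orthogonal to $v$. Hence $\varsigma\ge\mu$.

The linear maps $A$ and $A^T$ therefore satisfy (A1) and (6) on all of $\mathbf R^n$. Applying (18) to them gives

$$\|A^+Av\|_\infty\le C_0\|Av\|_\infty,\qquad\|AA^+v\|_\infty\le C_0\|A^Tv\|_\infty\qquad\text{for all }v.$$

Consequently,

$$\|A^+v\|_\infty\le C_0\|AA^+v\|_\infty\le C_0^2DM\|v\|_\infty.$$

The same bound holds for $(A^T)^+$.

Put $s:=\sqrt\lambda$ and

$$T(A):=\begin{pmatrix}0&-A\\A^T&0\end{pmatrix}.$$

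The matrix $T=T(A)$ is skew-symmetric, and $T^+=O(1)$ by the bounds just proved. Checking on the kernel and on the range of $T$ shows that

$$(sI+T)^{-1}=s^{-1}(I-TT^+)+(I+sT^+)^{-1}T^+.$$

This is $O(1/s)$ when $\lambda_*$ is small enough. Since $T(J)-T(A)=O(\rho)=O(s^2)$, a Neumann series gives $(sI+T(J))^{-1}=O(1/s)$, after decreasing $\lambda_*$ if necessary.

Let $q:=(A^T)^+u$ and $u':=A^Tq$. Both are $O(\rho)$, and $Au'=Au$. Using $J^T\hat F=-\lambda d$, we find

$$(sI+T(J))\begin{pmatrix}\hat F/s-sq\\ d+u'\end{pmatrix}=\begin{pmatrix}F-Ju'-\lambda q\\ s(A-J)^Tq\end{pmatrix}=O(\lambda\rho).$$

It follows that $\hat F=O(\lambda\rho)$ and $d=O(\rho)$. Thus $F(x+d)=\hat F+O(\rho^2)=O(\lambda\rho)$. For $\alpha=1$, the left side of (20) is $O(\lambda^2)$, so (20) holds for small $\lambda_*$. Enlarging $C_*$ and decreasing $\lambda_*$ gives the stated inequalities between them. □

We can now bound the total cost of Algorithm 1.

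**Theorem 1** *Suppose that (A1)–(A3) hold and that $\mathcal G$ has subexponential growth. There is a constant $C$, depending only on $\mathcal G,M,\mu,L,\sigma_0$, such that for $0<\epsilon\le\frac14$ Algorithm 1 stops after at most*

$$C(1+\|F_0\|_\infty)+\log_2\log_2(1/\epsilon)$$

*iterations. The whole run rejects at most $C$ trial points. If $\epsilon=0$, the algorithm either stops at a root or converges to a root $x_*$, with*

$$\|x_{k+1}-x_*\|_\infty\le C\|x_k-x_*\|_\infty^2\qquad\text{for all }k\ge C(1+\|F_0\|_\infty).$$

*Proof* Put $\rho_k:=\|F_k\|_\infty$. Let $k_1$ be the first index at which $\lambda_k\le\lambda_*$ or the algorithm stops. Choose

$$a:=\min\Big\{a_0,\ \big[72\kappa^2(1+2M^2/\lambda_*)\big]^{-1/2}\Big\},\qquad K:=K(a),\qquad\bar\sigma:=\max\{\sigma_0,10DLK\}.$$

*Case 1:* $k<k_1$. Lemma 4 applies to every weight $w^j$. By (13),

$$\|\hat F_k\|_\infty\le K\rho_k,\qquad\|d_k\|_\infty^2\le2K^2\rho_k^2/\lambda_k.$$

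With $\xi:=DLK\alpha/\sigma_k$, the left side of (20) is therefore at most $(4\xi+2\xi^2)\lambda_k$. So $\alpha$ is accepted whenever $\xi\le\frac15$. If $\alpha_k<1$, then $2\alpha_k$ was rejected, and hence $\sigma_{k+1}<10DLK$.

It follows that $\sigma_k\le\bar\sigma$ for all $k\le k_1$. Each rejection doubles $\sigma$, so there are at most $\log_2(\bar\sigma/\sigma_0)$ rejections.

Let $\Phi_k:=\max_j\|F_k\|_{w^j}$, and let $\tau_k$ be the value of $\tau$ for $\lambda=\lambda_k$. By (19) and (21),

$$\Phi_{k+1}^2\le(1-\alpha_k\tau_k)\Phi_k^2.$$

Also $\lambda_*<\lambda_k\le\bar\sigma\Phi_k$. The quantity $\bar\sigma\Phi_k+2M^2\ln\Phi_k$ therefore never increases. When $\alpha_k=1$, it decreases by at least

$$\tfrac12\tau_k(\bar\sigma\Phi_k+2M^2)\ge\mu^2/8.$$

Since $\Phi_0\le K\rho_0$, we conclude that

$$k_1\le1+\log_2\frac{\bar\sigma}{\sigma_0}+\frac{8\bar\sigma K\rho_0}{\mu^2}+16\kappa^2\ln\Big(1+\frac{\bar\sigma K\rho_0}{\lambda_*}\Big).$$

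*Case 2:* $k\ge k_1$. By Lemma 6 and induction, $\alpha_k=1$, $\sigma_k=\sigma_{k_1}$, and

$$C_*\lambda_{k+1}\le(C_*\lambda_k)^2,\qquad C_*\lambda_k\le\tfrac12.$$

As $C_*\sigma_0\ge1$, this gives $\rho_{k_1+j}\le2^{-2^j}$, which proves the iteration bound.

Moreover, $\|d_k\|_\infty\le C_*\rho_k$ and $\rho_{k+1}\le\rho_k/2$. An infinite run thus converges to a root $x_*$, and

$$\|x_{k+1}-x_*\|_\infty\le2C_*\rho_{k+1}\le2C_*^2\bar\sigma\rho_k^2\le2C_*^2\bar\sigma DM^2\|x_k-x_*\|_\infty^2.\qquad\square$$

**Remark 3** For bandwidth $b$, the linear system in Algorithm 1 costs $O(nb^2)$ operations. With the other constants fixed and $\|F_0\|_\infty\le1$, the total cost of the linear algebra is $O(n\log\log(1/\epsilon))$. The bound (7) gives order $n^{3/2}$.

The next result needs neither (A3) nor the growth condition.

**Theorem 2** *Suppose that (A1) and (A2) hold. Every iteration of Algorithm 2 satisfies $\|F_{k+1}\|\le\frac12\|F_k\|$ and uses at most*

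$$Q:=\big(300D^3\kappa^3\big)^{\chi}$$

*evaluations of $F$. Hence, for $\epsilon<\|F_0\|$, the algorithm stops after at most $1+Q\lceil\log_2(\|F_0\|/\epsilon)\rceil$ evaluations. For bandwidth $b$ and $\chi=2b+1$, each iteration takes $O(nbQ)$ further operations.*

*Proof* Let $x=x_k\in\mathcal L$, $F=F(x)$ and $p=p(x)$. By (9), $p_j\ge|F_j(x)|$, and $p_i\le2Dp_j$ for adjacent $i,j$. At most $D^r$ vertices lie at distance $r$ from a given vertex, so

$$\|p\|^2\le\Big(1+\sum_{r\ge0}D^r(2D)^{-2r}\Big)\|F\|^2\le4\|F\|^2.$$

In the norm $|v|_p:=\max_j|v_j|/p_j$, every matrix $J(y)$ and its transpose have norm at most $H:=2D^{3/2}M$.

Let $y(t)$ be the curve of Lemma 1, and put $e:=y(2/\mu^2)-x$. Then

$$\|F(x+e)\|\le\tfrac14\|F\|,\qquad\|e\|\le\|F\|/\mu.$$

Along the curve, $\frac d{dt}F(y)=-JJ^TF(y)$. Gronwall's inequality gives $|F(y(t))|_p\le e^{H^2t}$, and therefore

$$|e|_p\le\int_0^{2/\mu^2}He^{H^2t}\,dt\le\eta/\mu.$$

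Thus $e$ lies in the trust region.

Round each $e_j$ towards zero to the grid $(p_j/\mu)\mathcal S$, and call the result $d$. Then $|e_j-d_j|\le\delta(|e_j|+p_j/\mu)$, so

$$\|F(x+d)\|\le\tfrac14\|F\|+M\|e-d\|\le\big(\tfrac14+3\delta\kappa\big)\|F\|=\tfrac12\|F\|.$$

The minimizer in Line 3 is at least as good.

Since $\ln(1+\delta)\ge1/(13\kappa)$,

$$|\mathcal S|\le3+26\kappa\big(8D^3\kappa^2+\ln(12\kappa)\big)\le300D^3\kappa^3.$$

This proves the evaluation bound.

For bandwidth $b$, one forward and one backward sweep compute $p$. The squared objective in Line 3 is a sum of $n$ tabulated terms, each involving at most $2b+1$ consecutive variables. Dynamic programming, with the last $2b$ variables as the state, minimizes it in $O(nbQ)$ operations. □

**Remark 4** Suppose that $\|F_0\|_\infty\le1$ and that $D$ and $\kappa$ are fixed. Algorithm 2 then meets the test $\|F_k\|\le10^{-5}\sqrt n$ with a number of evaluations independent of $n$. It reaches $\|F_k\|_\infty\le\frac12$ with $O(\log n)$ evaluations.

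## 4 Worst-case examples

We first consider LSTR as defined by (3)–(5), with exact solutions of (3). We use the values of Amini et al. (2016),

$$\nu_1=0.1,\quad\nu_2=0.9,\quad\eta_1=0.25,\quad\eta_2=3,\quad\gamma=10^{-4},$$

the backtracking factor $\frac12$, and any fixed memory $N\ge1$. As in the examples of Cartis et al. (2010), we choose the iterates first and then construct a function that produces them.

**Theorem 3** *There are absolute constants $M,\mu,L$ with the following property. For every sufficiently large $n$, depending on $N$, there is a smooth system with tridiagonal Jacobian that satisfies (A1)–(A3) and $\|F_0\|_\infty=1$, and on which LSTR gives*

$$\|F_k\|\ge0.4\sqrt n\qquad\text{for all }k\le\sqrt n/500.$$

*Proof* Write $x=(y,z)\in\mathbf R^{n-2}\times\mathbf C$ and $F(x)=(2y,G(z))$. Start from $y_0=(\frac12,\dots,\frac12)$ and $z_0=1$. Put $R:=\frac12\sqrt{n-2}$.

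*The function.* Let $\zeta$ be a fixed smooth radial cutoff on $\mathbf C$, equal to one near zero and supported in $|z|<\frac14$. In the disc $|z-1|<\frac14$, set

$$G(z):=e^{\mathrm i\vartheta(z)}z,\qquad\vartheta(z):=\zeta(z-1)\big[\operatorname{Re}(z-1)+(R^{-1}-1)\operatorname{Im}z\big].$$

Below we choose points $z_1,z_2,\dots$ and unit directions $e_1,e_2,\dots$. In the disc $|z-z_k|<\frac14$, set

$$G(z):=z_k+e^{\mathrm i\theta_k\zeta(z-z_k)}(z-z_k),\qquad e^{\mathrm i\theta_k}e_k=-z_k/|z_k|,\quad|\theta_k|\le\pi.$$

Elsewhere $G(z):=z$. We check at the end that the discs are disjoint.

The first two derivatives of $G$ have absolute bounds. In the discs around $z_k$, $k\ge1$, the real Jacobian of $G$ has determinant one, so its inverse also has an absolute bound. At all other points $|G(z)|=|z|$, which gives (6) for $G$ with constant one. Thus (A1)–(A3) hold with absolute constants. Also $|G(z)|\ge|z|-\frac12$ everywhere.

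*The first step.* We have $\Delta_0^2=\|F_0\|^2=4R^2+1$, and the real Jacobian of $G$ at $z_0$ is

$$\begin{pmatrix}1&0\\1&1/R\end{pmatrix}.$$

The Newton step is $(-y_0,-1+\mathrm iR)$. Its squared length is $2R^2+1$, so it solves (3). It leads to $y_1=0$ and $z_1=\mathrm iR$, with $r_0\in[0.75,0.8]$. Hence $\Delta_1=\|F_0\|\in[2R,2R+1]$.

From now on $y_k=0$, $G(z_k)=z_k$, and the Jacobian of $G$ at $z_k$ is a rotation. The solution of (3) is therefore $(0,\ell_ke_k)$ with $\ell_k:=\min\{\Delta_k,|z_k|\}$. The predicted decrease is $|z_k|\ell_k-\ell_k^2/2$, and $g_k^Td_k=-|z_k|\ell_k$. We always choose $e_k$ so that the step turns counterclockwise about the origin.

*Iterations $1\le k\le N$.* Choose $e_k$ so that $|z_k+\ell_ke_k|$ equals $R$ for $k<N$ and $R-3$ for $k=N$. For large $R$ we have $r_k\le6/\ell_k<0.1$. Since $W_k=\|F_0\|$, the test (4) accepts $\alpha_k=1$. Thus $\Delta_{k+1}=\Delta_k/4$. At $k=N+1$ we have $W_k=R$ and

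$$3\le W_k-|z_k|\le4,\qquad96\le\Delta_k\le W_k. \tag{22}$$

*Later iterations.* We show that (22) is reproduced every two iterations. Let $t\in[24,48)$ be of the form $2^{-j}\ell_k$. Choose $e_k$ so that $|z_k+te_k|=W_k-1$.

Along this step the modulus rises by at least 2. By convexity, $|z_k+t'e_k|\ge W_k+1$ for all $t'\ge2t$, so the residual at these points exceeds $W_k$. Hence $r_k<0$, and (4) rejects all trial lengths greater than $t$. It accepts $t$, because $W_k-\frac12\ge\gamma|z_k|t$. The new radius is

$$\Delta_{k+1}=\frac{t\Delta_k}{4\ell_k}\in[6,13].$$

Now choose $e_{k+1}$ so that the full step lowers the modulus by 3. Then $r_{k+1}=3/\Delta_{k+1}+O(1/R)$ lies in $[0.1,0.9)$. Therefore

$$|z_{k+2}|=W_k-4,\qquad\Delta_{k+2}=W_{k+2}\in[W_k-1,W_k],$$

and (22) holds at $k+2$.

Continue up to $k=\lceil R/200\rceil$. Since $W_k$ falls by at most one in each pair of iterations, all $|z_k|$ with $k\ge1$ lie in $[0.9R,R]$. This gives the asserted lower bound.

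*Disjointness.* Every step after the first has a length $t\ge6$ and changes the modulus by at most 3. Its angle $\phi$ about the origin satisfies

$$t^2=(|z_k|-|z_{k+1}|)^2+4|z_k||z_{k+1}|\sin^2(\phi/2).$$

Hence $5/R\le\phi\le1.75\,t/R$. The total length of these steps is at most $R+\Delta_1/3+48\lceil R/200\rceil\le2R$, so their total angle is at most $3.5$. Any two of the points $z_1,z_2,\dots$ are therefore separated by an angle of at least $5/R$, and by a distance greater than 2. They are also far from $z_0$. □

Theorem 1 solves these same systems in a number of iterations independent of $n$.

We now show that its growth condition cannot be weakened. The proof uses a resisting oracle in the sense of Nemirovsky and Yudin (1983). An evaluation returns $F$ and all its derivatives at one point. The algorithm may know the graph and all the constants.

**Theorem 4** *Suppose that $\mathcal G$ has bounded degree but not subexponential growth. There are $\mu,c>0$ such that, for every large integer $r$, some $\Gamma\in\mathcal G$ has the following property. For every deterministic algorithm making at most $cr/\log r$ evaluations, there is a smooth $F$ with pattern $\Gamma$ such that:*

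*(i) $\|F(0)\|_\infty=1$, the Jacobian is 1-Lipschitz, and its singular values lie in $[\mu,2]$ everywhere;*

*(ii) the output $x$ of the algorithm satisfies $\|F(x)\|_\infty>\frac12$.*

*If $\mathcal G$ is closed under taking induced subgraphs, the lower bound is of order $\log n/\log\log n$ for arbitrarily large $n$.*

*Proof* Since $V(r+s)\le V(r)V(s)$, the limit $\omega:=\lim V(r)^{1/r}$ exists and $V(r)\ge\omega^r$ for all $r$. By assumption $\omega>1$.

Choose $\Gamma$ and a vertex $o$ whose ball of radius $r$ has at least $\omega^r$ vertices. For some $1\le\ell\le r$, at least $\omega^r/(r+1)$ vertices lie at distance $\ell$ from $o$. Take a shortest-path tree rooted at $o$ whose leaves are these vertices. Let $m_i$ be the number of leaves in the subtree at $i$, and define

$$(Ax)_i:=\sum_{j\text{ child of }i}\sqrt{m_j/m_i}\;x_j.$$

The rows of $A$ at leaves and outside the tree are zero. The other rows are unit vectors with disjoint supports, so $\|A\|\le1$.

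Put $\theta:=\omega^{-1/4}$ and $\mu:=(1-\theta)/2$, and consider

$$F(x):=(I-\theta A)x-(1,\dots,1)^T+h(\xi)e_o,\qquad\xi:=(x_j)_{j\in\mathcal N_o},$$

where $e_o$ is a coordinate vector. If $h$ is smooth, $h(0)=0$, $\|\nabla h\|\le\mu$ and $\|\nabla^2h\|\le1$, then (i) holds.

Suppose that $\|F(x)\|_\infty\le\frac12$. Induction from the leaves shows that $x_i\ge\frac12\theta^s\sqrt{m_i}$ for each tree vertex $i\ne o$ at height $s$ above the leaves. Hence

$$(Ax)_o\ge R:=\frac{\omega^{r/4}}{2\sqrt{r+1}}.$$

At every such point, therefore,

$$\Psi(\xi):=|F_o(x)|+\max\{0,\ R-(Ax)_o\}\le\tfrac12.$$

The function $\Psi$ depends only on $\xi$ and is 3-Lipschitz. We choose $h$ so that $\Psi\ge1$ at the output.

Let $\xi^1,\dots,\xi^q$ be the restrictions to $\mathcal N_o$ of the queries and the output, and put $\xi^0:=0$. Fix a smooth radial function $\psi$ with $\psi(0)=1$ and support in the open unit ball. Let $c_0\ge1$ bound its gradient and Hessian. Define

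$$\Lambda:=12c_0q/\mu,\qquad\delta_k:=R\Lambda^{-k}.$$

If $q\le1+cr/\log r$ with $c$ small enough, then $\delta_q\ge1$ for large $r$.

Start with $h=0$. We maintain $\Psi(\xi^j)\ge\delta_k$ for all $j\le k$, which holds for $k=0$. If $\Psi(\xi^k)\ge\delta_k$, leave $h$ unchanged. Otherwise the Lipschitz bound gives

$$\|\xi^k-\xi^j\|\ge(\delta_{k-1}-\delta_k)/3\ge\delta_{k-1}/6\qquad\text{for all }j<k.$$

In this case add $2\delta_k\,\psi\big(6(\xi-\xi^k)/\delta_{k-1}\big)$ to $h$. The added term vanishes near all earlier points, so all earlier answers remain valid. It also makes $|F_o|\ge\delta_k$ at the new point. The $k$th query is answered with the updated function.

The gradients of the added terms total at most $12c_0q/\Lambda=\mu$. Since $\delta_{k-1}\ge\Lambda\ge12$, their Hessians total at most $72c_0q/\Lambda^2\le1$. Thus (i) holds, and $\Psi(\xi^q)\ge1$ gives (ii).

For the last assertion, replace $\Gamma$ by the ball around $o$. Its size satisfies $\omega^r\le n\le D^r$. □

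Theorems 1 and 4 together give the following characterization.

**Corollary 1** *For a family $\mathcal G$ of bounded degree, the following are equivalent.*

*(i) $\mathcal G$ has subexponential growth.*

*(ii) For all $M,\mu,L$, some deterministic algorithm finds a point with $\|F\|_\infty\le\frac12$ in a bounded number of evaluations, uniformly over all systems satisfying (A1)–(A3) and $\|F_0\|_\infty\le1$.*

By Remark 4, the lower bound $\log n/\log\log n$ in Theorem 4 is sharp up to the factor $\log\log n$.

## 5 Concluding remarks

Under (A1)–(A3), the growth of the sparsity graph decides whether a deterministic method can reduce the largest residual at an evaluation cost independent of the size of the system. When this is possible, one linear solve per iteration and a line search are enough, even with singular Jacobians and nonisolated solutions. On every graph of bounded degree, a radius tied to neighbouring residuals gives a size-independent evaluation bound for the relative Euclidean residual, without a Lipschitz Jacobian.

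The results have several limits. The derivative bounds are assumed on all of $\mathbf R^n$, and the constants must be uniform in $n$. This excludes mesh refinement of elliptic problems, for which $\kappa$ grows. The constants in the proofs are large, and no numerical experiments are reported. Theorem 3 concerns exact subproblem solutions and not the truncated conjugate gradient implementation of LSTR. For general patterns, Theorem 2 bounds only the number of evaluations; we do not know whether a comparable bound can be achieved with subproblems solvable in polynomial time.

## References

Allgower EL, Böhmer K, Potra FA, Rheinboldt WC (1986) A mesh-independence principle for operator equations and their discretizations. SIAM J Numer Anal 23:160–169

Amini K, Shiker MAK, Kimiaei M (2016) A line search trust-region algorithm with nonmonotone adaptive radius for a system of nonlinear equations. 4OR-Q J Oper Res. doi:10.1007/s10288-016-0305-3

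Cai XC, Keyes DE (2002) Nonlinearly preconditioned inexact Newton algorithms. SIAM J Sci Comput 24:183–200

Cartis C, Gould NIM, Toint PhL (2010) On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J Optim 20:2833–2852

Combes JM, Thomas L (1973) Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Commun Math Phys 34:251–270

Curtis AR, Powell MJD, Reid JK (1974) On the estimation of sparse Jacobian matrices. J Inst Math Appl 13:117–119

Demko S, Moss WF, Smith PW (1984) Decay rates for inverses of band matrices. Math Comput 43:491–499

Fan JY, Pan JY (2010) A modified trust region algorithm for nonlinear equations with new updating rule of trust region radius. Int J Comput Math 87:3186–3195

Fan JY, Yuan YX (2005) On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption. Computing 74:23–39

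Grippo L, Lampariello F, Lucidi S (1986) A nonmonotone line search technique for Newton's method. SIAM J Numer Anal 23:707–716

Hochbaum DS, Shanthikumar JG (1990) Convex separable optimization is not much harder than linear optimization. J ACM 37:843–862

Karimi H, Nutini J, Schmidt M (2016) Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In: Proceedings of ECML PKDD 2016. Springer, pp 795–811

Marumo N, Okuno T, Takeda A (2023) Majorization-minimization-based Levenberg–Marquardt method for constrained nonlinear least squares. Comput Optim Appl 84:833–874

Nemirovsky AS, Yudin DB (1983) Problem complexity and method efficiency in optimization. Wiley, New York

Nesterov Yu (2007) Modified Gauss–Newton scheme with worst case guarantees for global performance. Optim Methods Softw 22:469–483

Nocedal J, Yuan YX (1998) Combining trust region and line search techniques. In: Advances in nonlinear programming. Kluwer, Dordrecht, pp 153–175

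Shin CE, Sun Q (2019) Polynomial control on stability, inversion and powers of matrices on simple graphs. J Funct Anal 276:148–182

Shin S, Anitescu M, Zavala VM (2022) Exponential decay of sensitivity in graph-structured nonlinear programs. SIAM J Optim 32:1156–1183

Weiser M, Schiela A, Deuflhard P (2005) Asymptotic mesh independence of Newton's method revisited. SIAM J Numer Anal 42:1830–1845

Yamashita N, Fukushima M (2001) On the rate of convergence of the Levenberg–Marquardt method. Computing Suppl 15:239–249

Yudin N, Gasnikov A (2026) Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355

Zhang J, Wang Y (2003) A new trust region method for nonlinear equations. Math Methods Oper Res 58:283–298
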